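# No Subproblem Beats the Prox: How Many Minimization Problems Does It Take to Solve a Variational Inequality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Loizou [16] showed that ProxSkip-VIP solves a regularized variational inequality problem (VIP) of condition number $\kappa$ with $\mathcal O(\sqrt\kappa\ln\frac1\epsilon)$ calls to the proximal operator of an expensive regularizer $R$. Each call minimizes $R$ plus a quadratic. If the operator is a gradient $\nabla f$, a better subproblem finishes in one call: minimize $R+f$. We ask how much better subproblems can save for a general VIP.

In the worst case they save nothing. We allow an algorithm to know the operator completely and to minimize $R+\varphi$ globally for functions $\varphi$ of its choice, including nonconvex and discontinuous ones. The optimal deterministic error ratio after $N$ calls is then exactly $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^N$, and Euclidean proximal steps approach it. For convex $\varphi$, randomization does not help. We also show that approximating the value of the game $\min_{x\in X}\max_{y\in Y}\langle x,y\rangle$ deterministically takes $\Omega(1/\epsilon)$ global minimizations over $X\times Y$.

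## 1. Introduction

We study the regularized VIP: find $x^*\in\mathbb R^d$ such that

$$\langle F(x^*),x-x^*\rangle+R(x)-R(x^*)\ge0,\qquad\forall x\in\mathbb R^d.\tag{1}$$

Following [12, 16], we regard the operator $F$ as cheap and the convex regularizer $R$ as expensive. ProxSkip-VIP therefore evaluates $F$ many times between calls to

$$\mathbf{prox}_{\tau R}(w)=\operatorname*{argmin}_x\Big\{R(x)+\tfrac1{2\tau}\|x-w\|^2\Big\}.$$

If each call requires an optimization solver anyway, there is no evident reason to give that solver an isotropic quadratic. The cheap work on $F$ could be used to build a better model $\varphi$, and the expensive step would become

$$\operatorname*{argmin}_x\ \{R(x)+\varphi(x)\}.\tag{2}$$

Many methods take this form, including Bregman and variable-metric methods, auxiliary problem methods [2, 3] and Frank–Wolfe methods. For minimization, (2) removes the dependence on $\kappa$ altogether, so the proximal complexity of the original ProxSkip [12] reflects only its choice of subproblem. For a VIP there is no objective to pass to the solver, which raises the question:

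*How many minimization problems (2) are needed to solve one VIP (1)?*

**Main Contributions**

- **Exact complexity.** We determine the deterministic minimax error after $N$ calls to (2), for every $N$ and $\kappa$ (Theorem 2 and Corollary 3). The lower bound allows exact global minimization of nonconvex functions and needs only $4N+2$ dimensions.
- **A matching method.** The optimal rate equals the known Peaceman–Rachford rate [5]. We show that it can be approached using only evaluations of $F$ and Euclidean proximal steps, under the non-monotone assumptions of [16] (Theorem 1).
- **Randomized algorithms.** For convex subproblems, the same lower bound holds against randomized algorithms (Theorem 4). In particular, no choice of convex subproblem improves the order of ProxSkip-VIP.
- **Individual operators.** For a fixed linear operator, the number of subproblems is governed by its angles of rotation and not by its conditioning (Corollary 5).
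- **Minimax problems.** The obstruction persists when the two players have separate constraints and a subproblem may couple them arbitrarily (Theorem 6).

## 2. Preliminaries

We work with the problem class of [16] and with exact evaluations of $F$.

**Assumption 1** *The function $R$ is proper, lower semicontinuous and convex. Problem (1) has a solution $x^*$, and for some $\ell>\mu>0$ and all $x$,*

$$\langle F(x)-F(x^*),x-x^*\rangle\ \ge\ \max\Big\{\mu\|x-x^*\|^2,\ \tfrac1\ell\|F(x)-F(x^*)\|^2\Big\}.$$

That is, $F$ is $\mu$-quasi-strongly monotone and $\ell$-star-cocoercive. We write

$$\kappa=\frac\ell\mu,\qquad\tau=\frac1{\sqrt{\mu\ell}},\qquad\rho=\sqrt{\frac{\sqrt\kappa-1}{\sqrt\kappa+1}}.$$

The error of a point $x$ with control variate $h$ is measured by the Lyapunov function of [16], with weight $\tau$:

$$V(x,h)=\|x-x^*\|^2+\tau^2\|h-F(x^*)\|^2,\qquad V_0=V(x_0,F(x_0)).$$

**Definition (Minimization Oracle)** *A query is a lower semicontinuous function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with bounded sublevel sets. The oracle returns a global minimizer of $R+\varphi$ and the finite optimal value, or reports that there is none.*

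*An $N$-query algorithm knows $F$, $\mu$, $\ell$ and $x_0$, has unlimited computational power, and learns about $R$ through $N$ adaptive queries. It may output any pair $(\hat x,\hat h)$.*

In our lower bounds $x_0=0$ and $R\ge0$. The minimizers then form a compact set, which is nonempty unless $R+\varphi\equiv+\infty$. The oracle returns the lexicographically smallest one, so the bounds do not rely on adversarial tie-breaking.

## 3. Algorithm: Reflected ProxSkip-VIP

We first establish what the Euclidean prox can achieve. Algorithm 1 keeps the proximal step of ProxSkip-VIP and reflects its output, as in Peaceman–Rachford splitting [10]. Under Assumption 1 the resolvent of $F$ need not exist, so an average of inner iterates takes its place.

**Algorithm 1** Reflected ProxSkip-VIP

> **Input:** $x_0$, $h_0=F(x_0)$, step-size $\eta=1/(\sqrt\kappa+1)$, integers $N,K\ge1$
>
> **for** $t=0,\dots,N-1$:
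>
> 1. $w_t=x_t-\tau h_t$, $\quad y_0=\mathbf{prox}_{\tau R}(w_t)$, $\quad z=2y_0-w_t$
> 2. $y_{k+1}=y_k-\eta\,(y_k+\tau F(y_k)-z)$ for $k=0,\dots,K-1$
> 3. $x_{t+1}=\frac1K\sum_{k=0}^{K-1}y_k$, $\quad h_{t+1}=(z-x_{t+1})/\tau$
>
> **Output:** $(x_N,h_N)$

### 3.1. Convergence Analysis

**Theorem 1 (Convergence of Algorithm 1)** *Under Assumption 1,*

$$V(x_N,h_N)\le\Big(\rho^2+\frac{2(\sqrt\kappa+1)}K\Big)^NV_0 .$$

The proof is in Appendix B. Approaching the factor $\rho^2$ takes more evaluations of $F$ than ProxSkip-VIP uses. The purpose of Algorithm 1 is to identify the best constant when those evaluations are free.

### 3.2. Optimality Among All Subproblems

Our main theorem says that no other choice of subproblems does better.

**Theorem 2 (Lower Bound for Arbitrary Subproblems)** *Let $N\ge1$, $\ell>\mu>0$ and $d=4N+2$. There is a linear operator $F$ on $\mathbb R^d$ with the following property. For every deterministic $N$-query algorithm, there is an affine subspace $C$ such that Assumption 1 holds with $R$ the indicator of $C$, and*

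$$V(\hat x,\hat h)\ge\rho^{2N}V_0 .$$

*Likewise, there is such a subspace for which $\|\hat x-x^*\|\ge\rho^N\|x_0-x^*\|$.*

The proof is in Appendix C. The operator is a scaled rotation, and $C$ contains a hidden chain of directions along which $x^*$ decays geometrically. The usual argument, that each query advances by one link, is not directly available: a nonconvex query can demand a point with a large component in the unexplored space.

We therefore minimize $\varphi$ over a nonconvex set that contains *every* remaining candidate for $C$. We then explain the minimizer by one new link together with one *decoy*, a feasible direction that has no effect on $x^*$.

Letting $K\to\infty$ in Theorem 1 gives the exact complexity.

**Corollary 3** *With the infimum over deterministic $N$-query algorithms, and the supremum over all dimensions and all problems satisfying Assumption 1,*

$$\inf\ \sup\ \frac{V(\hat x,\hat h)}{V_0}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N .$$

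*The value is unchanged if only Euclidean proximal queries are allowed. As $\kappa\to\infty$, reaching $V\le\epsilon V_0$ takes $(\frac12+o(1))\sqrt\kappa\ln\frac1\epsilon$ queries.*

**Randomized algorithms:** ProxSkip-VIP flips coins, so it needs a separate lower bound. The next result is proved in Appendix D.

**Theorem 4 (Lower Bound for Randomized Algorithms)** *Let $N\ge1$, $\ell>\mu>0$ and $\varepsilon\in(0,1)$. There are a dimension $d$, a linear operator $F$ and a random finite convex function $R$, satisfying Assumption 1, with the following property.*

*Consider any measurable randomized algorithm whose queries are convex, and let $(\hat x_n,\hat h_n)$ be its estimate after $n$ queries. With probability at least $1-\varepsilon$,*

$$V(\hat x_n,\hat h_n)\ge(1-\varepsilon)\rho^{2n}V_0\qquad\text{for all }n=0,\dots,N .$$

**Individual operators:** Better subproblems do help for some operators, such as gradients. For linear operators we can say by how much.

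Let $F(x)=Ax$ with $S=\frac12(A+A^\top)\succ0$. Write the conjugate pairs of eigenvalues of the skew matrix $S^{-1/2}(A-S)S^{-1/2}$ as $\pm i\tan\theta_j$, where $\frac\pi2>\theta_1\ge\theta_2\ge\dots\ge0$. Let $E_N(A)$ be the deterministic minimax value of $\|\hat x-x^*\|_S/\|x_0-x^*\|_S$ after $N$ queries, with the supremum taken over $R$ alone.

**Corollary 5** *If $N\ge1$ and $d\ge8N+4$, then*

$$\tan^N(\theta_{2N+1}/2)\ \le\ E_N(A)\ \le\ \sqrt2\,\tan^N(\theta_1/2).$$

The proof is in Appendix E. Thus a good subproblem removes the conditioning of the symmetric part, while the cost of rotation remains.

## 4. Connection with Minimax Problems

The set $C$ in Theorem 2 is not a product of strategy sets. We now turn to games in which each player has its own constraint:

$$\min_{x\in X}\max_{y\in Y}\ \frac\mu2\|x\|^2+\omega\langle x,y\rangle-\frac\mu2\|y\|^2.\tag{3}$$

This is (1) with $F(x,y)=(\mu x+\omega y,\ \mu y-\omega x)$ and $R$ the indicator of $X\times Y$. For $\mu,\omega>0$, Assumption 1 holds with $\kappa=1+\omega^2/\mu^2$. A query minimizes an arbitrary function $\varphi(x,y)$ jointly over $X\times Y$.

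### 4.1. Complexity Analysis

**Theorem 6 (Lower Bounds for Games)** *Fix a deterministic $N$-query algorithm, with $x,y\in\mathbb R^{4N+1}$.*

1. *If $\mu,\omega>0$, there are affine subspaces $X,Y$ for which the output $\hat z$ and the saddle point $z^*\ne0$ of (3) satisfy*
$$\|\hat z-z^*\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\|z^*\| .$$
2. *There are nonempty compact convex subsets $X,Y$ of the unit ball for which the algorithm's estimate of $\min_{x\in X}\max_{y\in Y}\langle x,y\rangle$ is wrong by more than $\frac1{4N+2}$.*

The proof is in Appendix F. A joint query can test how well the two strategy sets align, so the weights of the chain must now adapt to the queries as well.

Part 1 gives $\Omega(\sqrt\kappa\ln\frac1\epsilon)$ queries, which is asymptotically within a factor of two of Theorem 1. Part 2 also bounds the duality gap of any feasible output $(\hat x,\hat y)$ from below, because $\langle\hat x,\hat y\rangle$ estimates the value to within that gap. It matches the $\mathcal O(1/\epsilon)$ projections used by Mirror-Prox [13].

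For contrast, $\min_X\min_Y\langle x,y\rangle$ and $\max_X\max_Y\langle x,y\rangle$ are nonconvex problems, and each takes one query. Computing the convex–concave quantity $\min_X\max_Y\langle x,y\rangle$ takes a number of queries at least linear in the dimension.

**Comparison with Existing Literature** Giselsson [5] obtained the rate $\rho$ for Peaceman–Rachford splitting with monotone operators, and used scaled rotations to show tightness for that method. The lower bounds of [11, 15] place the difficulty in an unknown coupling matrix, so they do not apply once $F$ is known. The optimality discussion in the extended version [17] of [16] concerns communication rounds.

Lower bounds are also known for particular kinds of subproblem: linear minimization [6, 9], best responses [7], and Bregman steps with a kernel supplied by the instance [4]. We are not aware of an earlier lower bound for VIPs that lets the algorithm choose the subproblem freely.

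Our proofs borrow chain instances and adversarial rotations from this literature (see [11, 15]). The proof of Theorem 4 also borrows the idea of hiding random directions behind a threshold from [14]. The new ingredient in Theorems 2 and 6 is the outer approximation with decoys. In Theorem 4 it is a phase-averaging identity that applies to every convex query.

| Result | Hidden object | Expensive step | Algorithms | Bound |
|---|---|---|---|---|
| ProxSkip-VIP [16] | $F$, $R$ | Euclidean prox | one method | $\mathcal O(\sqrt\kappa\ln\frac1\epsilon)$ |
| Peaceman–Rachford [5] | $F$, $R$ | resolvents | one method | rate $\rho$ |
| Zhang et al. [15] | coupling matrix | matrix products, prox | deterministic | $\Omega(\sqrt\kappa\ln\frac1\epsilon)$ |
| Corollary 3 | $R$ | any minimization | deterministic | exactly $\rho^{2N}$ in $V$ |
| Theorems 1, 4 | $R$ | any convex minimization | randomized | exactly $\rho^{2N}$ in $V$ |
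| Theorem 6 | $X$, $Y$ | any joint minimization | deterministic | $\Omega(\sqrt\kappa\ln\frac1\epsilon)$, $\Omega(\frac1\epsilon)$ |

Table 1: Bounds on the number of expensive steps, or on the error after $N$ of them.

Our results have two limits. We do not prove Theorem 6, or Theorem 2 with nonconvex queries, for randomized algorithms. Also, $R$ is a black box here, so these are not communication lower bounds for federated learning, where the consensus regularizer is known.

## 5. Numerical Example

We evaluate Corollary 5 on an operator of the form used in the experiment of [16]:

$$F(x_1,x_2)=(0.1\,x_1-x_2,\ x_1+x_2),\qquad x_1,x_2\in\mathbb R^{200}.$$

All angles satisfy $\tan\theta_j=\sqrt{10}$, so $\tan(\theta_j/2)=(\sqrt{11}-1)/\sqrt{10}\approx0.7326$.

Suppose we want relative error $10^{-6}$ in the $S$-norm for every convex $R$. Then 46 proximal steps in the metric $S$ suffice. No deterministic method achieves it with 44 subproblems of the form (2).

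# Supplementary Material

## Appendix A. Useful Lemmas

Throughout, $c=\kappa^{-1/2}$, so that $\rho^2=\frac{1-c}{1+c}$.

We use two standard facts [1]. A solution of (1) satisfies $x^*=\mathbf{prox}_{\tau R}(x^*-\tau F(x^*))$, and the map $2\,\mathbf{prox}_{\tau R}-I$ is nonexpansive.

**Lemma 7** *Under Assumption 1, let $u=x-x^*$ and $v=\tau(F(x)-F(x^*))$. Then*

$$\|u-v\|^2\le(1-c)(\|u\|^2+\|v\|^2)\le\rho^2\|u+v\|^2 .$$

**Proof** Assumption 1 gives $\langle u,v\rangle\ge c\|u\|^2$ and $\langle u,v\rangle\ge c\|v\|^2$. Add these and expand $\|u\mp v\|^2$. ■

**The hard operator.** Identify $\mathbb R^{2m}$ with $\mathbb C^m$, with $\langle\cdot,\cdot\rangle$ the real part of the Hermitian product. In $\mathbb C^m$, orthonormal families and orthogonal complements always refer to the Hermitian product.

Let $\theta=\arccos c$, so that $\rho=\tan(\theta/2)$, and set

$$F(x)=\tau^{-1}e^{i\theta}x.\tag{4}$$

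Then $\langle F(x),x\rangle=\mu\|x\|^2=\|F(x)\|^2/\ell$, and $\tau F$ is an isometry. Since $F$ is linear and strongly monotone, (1) has a unique solution for every proper, lower semicontinuous, convex $R$, and Assumption 1 holds.

For orthonormal $u_1,\dots,u_{N+1}$ and $a\in\mathbb R^{N+1}$ with $a_1=1$, define

$$P(a)=\sum_{k=1}^N(a_k-ia_{k+1})u_k+\kappa^{1/4}a_{N+1}u_{N+1}.\tag{5}$$

The coefficient of $a_{k+1}$ in $P(a)$ is $D_k=u_{k+1}-iu_k$ for $k<N$, and $D_N=\kappa^{1/4}u_{N+1}-iu_N$.

**Lemma 8** *Let $x^\circ=P(1,\rho,\dots,\rho^N)$. Then $\langle F(x^\circ),P(a)-x^\circ\rangle=0$ whenever $a_1=1$. For $0\le n\le N$, the component of $x^\circ$ orthogonal to $u_1,\dots,u_n$ has squared norm $\sqrt\kappa\,\rho^{2n}$.*

**Proof** Since $e^{i\theta}(1-i\rho)=1+i\rho$,

$$\tau F(x^\circ)=\sum_{k=1}^N\rho^{k-1}(1+i\rho)u_k+\kappa^{1/4}\rho^Ne^{i\theta}u_{N+1}.$$

Its inner product with $D_k$ is $\rho^k-\rho^k=0$ for $k<N$. For $k=N$ it is $\sqrt\kappa\,\rho^N\cos\theta-\rho^N=0$.

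The squared norm in question is $(1+\rho^2)\sum_{k=n}^{N-1}\rho^{2k}+\sqrt\kappa\,\rho^{2N}$. This equals $\sqrt\kappa\,\rho^{2n}$ because $\frac{1+\rho^2}{1-\rho^2}=\sqrt\kappa$. ■

The next lemma supplies the links and decoys for games.

**Lemma 9** *Let $E$ be a real Euclidean space of dimension at least 4. Suppose $a\in\mathbb R$ and $\xi,\zeta\in E$ satisfy*

$$\|\xi\|^2\ge2a^2,\qquad(1-s^2)\langle\xi,\zeta\rangle^2\le(\|\xi\|^2-2sa^2)\|\zeta\|^2\quad\forall s\in[0,1].\tag{6}$$

*Then there are $\alpha\ge1$, orthonormal $v,v'\in E$, and vectors $e,f\in E$ orthogonal to both $v$ and $v'$, such that*

$$\xi=a(\alpha v+\alpha^{-1}v')+e,\qquad\zeta\in\mathbb Rv+f .$$

**Proof** It suffices to build, in $\mathbb R^4$, a pair of the stated form with the same Gram matrix as $(\xi,\zeta)$. An isometry into $E$ then maps it to $(\xi,\zeta)$.

If $a=0$, take $\alpha=1$ and let $(e,f)$ be a copy of $(\xi,\zeta)$ in the plane orthogonal to $v,v'$. Otherwise divide $\xi$ by $a$, so that $a=1$. If $\zeta=0$, take $\alpha=1$, $\|e\|^2=\|\xi\|^2-2$ and $f=0$.

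In the remaining case, rescale $\zeta$ so that $\|\zeta\|=1$ and $p=\langle\xi,\zeta\rangle\ge0$.

- If $p\ge1$, then (6) with $s=p^{-2}$ gives $\|\xi\|^2\ge p^2+p^{-2}$. Take $\alpha=p$, $\zeta=v$, $f=0$ and $\|e\|^2=\|\xi\|^2-p^2-p^{-2}$.
- If $p<1$, take $\alpha=1$, $\|e\|^2=\|\xi\|^2-2$ and $\zeta=pv+f$, where $f\perp e$ and $\|f\|^2=1-p^2$. ■

## Appendix B. Proof of Theorem 1

**Proof** Let $w^*=x^*-\tau F(x^*)$, $z^*=x^*+\tau F(x^*)$ and $W_t=\|w_t-w^*\|^2$. Fix an outer iteration $t$ and put $\bar z=z-z^*$. Nonexpansiveness of the reflection gives $\|\bar z\|^2\le W_t$.

Define

$$s_k=2y_k-z-w^*,\qquad g_k=y_k+\tau F(y_k)-z .$$

Then $s_0=w_t-w^*$ and $s_{k+1}=s_k-2\eta g_k$, and $w_{t+1}-w^*$ is the average of $s_0,\dots,s_{K-1}$.

Lemma 7 at $y_k$ reads $\|s_k-g_k\|^2\le\rho^2\|\bar z+g_k\|^2$. Expanding,

$$2\langle s_k+\rho^2\bar z,g_k\rangle\ge\|s_k\|^2-\rho^2\|\bar z\|^2+(1-\rho^2)\|g_k\|^2 .$$

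Since $2\eta=1-\rho^2$, it follows that

$$\|s_{k+1}+\rho^2\bar z\|^2\le\|s_k+\rho^2\bar z\|^2-2\eta\big(\|s_k\|^2-\rho^2\|\bar z\|^2\big).$$

Sum over $k$, use $\|s_0+\rho^2\bar z\|^2\le4W_t$, and apply Jensen's inequality. This gives

$$W_{t+1}\le qW_t,\qquad q=\rho^2+\frac2{\eta K}.$$

Lemma 7 also gives $W_0\le(1-c)V_0$. In the last iteration $x_N+\tau h_N=z$, so the parallelogram law yields

$$V(x_N,h_N)=\tfrac12(\|\bar z\|^2+W_N)\le\frac{1+q}{2q}(1-c)\,q^NV_0 .$$

Finally, $q\ge\rho^2$ implies $\frac{1+q}{2q}\le\frac{1+\rho^2}{2\rho^2}=\frac1{1-c}$. ■

## Appendix C. Proof of Theorem 2

**Proof** Use the operator (4) on $\mathbb C^{2N+1}$. We will choose an orthonormal basis $u_1,e_1,\dots,u_N,e_N,u_{N+1}$ and set

$$C=\Big\{P(a)+\sum_{k=1}^Nb_ke_k:\ a\in\mathbb R^{N+1},\ a_1=1,\ b\in\mathbb R^N\Big\}.$$

The vectors $e_k$ are the decoys. They are orthogonal to $F(x^\circ)$, so Lemma 8 shows that $x^*=x^\circ$. In particular, $\|x^*\|^2=\sqrt\kappa$ and $V_0=2\sqrt\kappa$.

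*Answering query $t$.* Suppose $u_k,e_k$ have been chosen for $k<t$, and let $E_t$ be their orthogonal complement. Define

$$U_t=\Big\{\sum_{k<t}\big[(a_k-ia_{k+1})u_k+b_ke_k\big]+\xi:\ a_1=1,\ \ \xi\in E_t,\ \ \|\xi\|\ge|a_t|\Big\},$$

where all $a_k,b_k$ are real. This set depends only on vectors already chosen. It is closed, because the coefficients and $\xi$ are continuous functions of the point.

Whatever the later choices, $C\subseteq U_t$. Indeed, the $E_t$-component of a point of $C$ has $u_t$-coordinate $a_t-ia_{t+1}$, so its norm is at least $|a_t|$.

Let $\varphi_t$ be the query. If $\varphi_t\equiv+\infty$ on $U_t$, report that there is no minimizer and choose $u_t,e_t$ arbitrarily.

Otherwise return the lexicographically smallest minimizer $p_t$ of $\varphi_t$ on $U_t$. Let $a_t$ and $\xi$ be its data, and put $b_t=(\|\xi\|^2-a_t^2)^{1/2}$. The unitary group of $E_t$ is transitive on spheres, and $\dim_{\mathbb C}E_t\ge3$. Hence we can choose orthonormal $u_t,e_t\in E_t$ with

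$$\xi=a_tu_t+b_te_t .$$

Taking $a_k=b_k=0$ for $k>t$ shows that $p_t\in C$, whatever the later choices. Thus $p_t\in C\subseteq U_t$, so $p_t$ is also the lexicographically smallest minimizer of $\varphi_t$ on $C$. The answer is therefore correct.

*The last direction.* After $N$ queries, pick a unit vector $u\in E_{N+1}$. Both choices $u_{N+1}=\pm u$ are consistent with all the answers, so they produce the same output $(\hat x,\hat h)$.

The two solutions are at distance $2\kappa^{1/4}\rho^N$, and so are their images under $\tau F$. Averaged over the two signs, each of $\|\hat x-x^*\|^2$ and $\tau^2\|\hat h-F(x^*)\|^2$ is therefore at least $\sqrt\kappa\,\rho^{2N}$. Both claims follow. ■

## Appendix D. Proof of Theorem 4

**Proof** Use the operator (4) on $\mathbb C^m$, and let $(u_1,\dots,u_{N+1})$ be a uniformly random orthonormal family. We will first choose $\delta>0$ small and then $m$ large.

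*Step 1: the regularizer.* Let $M=\|F(x^\circ)\|=\kappa^{1/4}/\tau$ and

$$\Psi(z)=\max_{\|g\|\le M}\Big\{\langle g,z\rangle-\frac\delta2\|g\|^2\Big\}.$$

Let $\mathcal A=\{a\in[-1,1]^{N+1}:a_1=1\}$, and define

$$R(x)=\min_{a\in\mathcal A}\Big\{\Psi(x-P(a))+\delta\sum_{k\ge2}|a_k|\Big\}.$$

This function is finite, nonnegative and convex, and $R(x^\circ)\le\delta N$. Taking $g=-F(x^\circ)$ in $\Psi$ and using Lemma 8 gives

$$R(x)\ge-\langle F(x^\circ),x-x^\circ\rangle-\delta M^2/2 .$$

Substituting both bounds into (1) with $x=x^\circ$, we obtain

$$\mu\|x^*-x^\circ\|^2=\langle F(x^*)-F(x^\circ),x^*-x^\circ\rangle\le\delta(N+M^2/2).\tag{7}$$

*Step 2: a truncated run.* For $t\le N$, let $\mathcal A_t=\{a\in\mathcal A:a_k=0\text{ for }k>t\}$. Define $R_t$ like $R$, with $\mathcal A_t$ in place of $\mathcal A$. Then $R_t$ depends only on $u_1,\dots,u_t$.

Fix the algorithm's random seed, and consider the run in which query $t$ is answered using $R_t$. In this run, $\varphi_t$ depends only on $u_1,\dots,u_{t-1}$. A query identically equal to $+\infty$ has the same answer for $R$ and $R_t$, so assume that $\varphi_t$ is proper. Put

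$$\Phi_t(p)=\min_x\{\varphi_t(x)+\Psi(x-p)\}.$$

This function is finite and convex. Its conjugate is $\varphi_t^*+\frac\delta2\|\cdot\|^2$ restricted to the ball of radius $M$. Hence $\Phi_t$ is differentiable, $\|\nabla\Phi_t\|\le M$, and $\nabla\Phi_t$ is $\delta^{-1}$-Lipschitz. These bounds do not depend on the query.

Let $\mathcal G_t$ be the event

$$|\langle\nabla\Phi_t(P(a)),D_k\rangle|<\delta\qquad\text{for all }a\in\mathcal A_t\text{ and }t\le k\le N .$$

*Step 3: $\Pr(\mathcal G_t)\to1$ as $m\to\infty$, uniformly over algorithms.* Condition on $u_1,\dots,u_{t-1}$ and fix $a\in\mathcal A_t$. Then $P(a)=p+a_tu_t$ with $p$ fixed. Consider

$$Z=\langle\nabla\Phi_t(p+a_tu_t),\,iu_t\rangle .$$

The law of $u_t$ is invariant under multiplication by $e^{i\beta}$, so

$$a_t\,\mathbb EZ=\frac{d}{d\beta}\Big|_{\beta=0}\mathbb E\,\Phi_t(p+a_te^{i\beta}u_t)=0 .$$

If $a_t=0$, then $Z$ is odd in $u_t$. In both cases $\mathbb EZ=0$.

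Moreover, $Z$ is $(M+\delta^{-1})$-Lipschitz in $u_t$. A $\Lambda$-Lipschitz function on the unit sphere of $\mathbb R^j$ has variance at most $\Lambda^2/(j-1)$, by the Poincaré inequality [8]. Hence $Z\to0$ in probability.

For $k>t$, condition also on $u_t$. The gradient is then fixed, and its inner products with $u_k$ and $iu_k$ have second moment at most $M^2/(2(m-N))$.

Consequently $\langle\nabla\Phi_t(P(a)),D_k\rangle\to0$ in probability for each $k\ge t$. These quantities are Lipschitz in $a$, with a constant independent of $m$ and $\varphi_t$. A union bound over a fixed finite net of $\mathcal A_t$ completes the step.

*Step 4: on $\mathcal G_t$, the truncated answer is correct.* Let $a^\sharp$ minimize

$$J(a)=\Phi_t(P(a))+\delta\sum_{k\ge2}|a_k|$$

over $\mathcal A_t$, and let $g=\nabla\Phi_t(P(a^\sharp))$. Convexity of $\Phi_t$ and first-order optimality over $\mathcal A_t$ give, for every $a\in\mathcal A$,

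$$J(a)\ge J(a^\sharp)+\sum_{k=t}^N\big(\delta-|\langle g,D_k\rangle|\big)\,|a_{k+1}| .$$

On $\mathcal G_t$, every minimizer of $J$ over $\mathcal A$ therefore lies in $\mathcal A_t$. So $\varphi_t+R$ and $\varphi_t+R_t$ have the same minimizers and the same optimal value. By induction on $t$, the true and truncated runs coincide on $\bigcap_{t\le N}\mathcal G_t$.

*Step 5: the error.* In the truncated run, $(\hat x_n,\hat h_n)$ depends only on $u_1,\dots,u_n$. Given these vectors, Lemma 8 shows that $x^\circ$ is a fixed vector plus a vector $\xi$ that is uniform on a sphere of radius $r_n=\kappa^{1/4}\rho^n$ in a space of real dimension $2(m-n)$.

For any fixed $v\ne0$,

$$\|v-\xi\|^2\ge r_n^2-\langle\xi,v/\|v\|\rangle^2,$$

and the last term has mean at most $r_n^2/(2(m-n))$. For $v=0$ the distance is exactly $r_n$.

Thus, with probability tending to one, both $\|\hat x_n-x^\circ\|$ and $\tau\|\hat h_n-F(x^\circ)\|=\|F^{-1}\hat h_n-x^\circ\|$ are at least $(1-\delta)r_n$ for all $n\le N$.

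By (7), replacing $x^\circ$ with $x^*$ changes these distances, and the norm $\|x^\circ\|=\kappa^{1/4}$, by $\mathcal O(\sqrt\delta)$ uniformly in $m$. Since $V_0=2\|x^*\|^2$, choosing $\delta$ small and then $m$ large proves the theorem. ■

## Appendix E. Proof of Corollary 5

**Proof** The oracle model is invariant under linear changes of variable. We may therefore assume $S=I$ and $A=I+W$ with $W$ skew.

*Upper bound.* If $\theta_1=0$, the query $\frac12\|x\|^2$ returns $x^*$. Otherwise Assumption 1 holds with $\mu=1$ and $\ell=1+\tan^2\theta_1$. Then $\rho=\tan(\theta_1/2)$ and $\tau\|A\|=1$, so $V_0\le2\|x_0-x^*\|^2$. Apply Theorem 1 with $K\to\infty$.

*Lower bound.* Put $m=2N+1$. We may assume $\theta_m>0$. Since $d\ge4m$, there are orthonormal vectors $p_j,q_j$, $j\le2m$, with

$$Wp_j=\tan\theta_j\,q_j,\qquad Wq_j=-\tan\theta_j\,p_j .$$

For $j\le m$, set

$$q_j'=\sigma_jq_j+\sqrt{1-\sigma_j^2}\;p_{m+j},\qquad\sigma_j=\frac{\tan\theta_m}{\tan\theta_j}\in(0,1].$$

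Let $Z=\operatorname{span}\{p_j,q_j':j\le m\}\cong\mathbb C^m$. The compression of $A$ to $Z$ is multiplication by $1+i\tan\theta_m$, which is the operator (4) with $\theta=\theta_m$.

If $R=+\infty$ outside $Z$, problem (1) depends only on this compression, and each query matters only through its restriction to $Z$. Projecting the output onto $Z$ does not increase its error. The distance bound of Theorem 2 now gives the claim. ■

## Appendix F. Proof of Theorem 6

**Proof** In round $k$ we choose a four-dimensional subspace $B_k\subset\mathbb R^{4N+1}$ orthogonal to the earlier ones. We also choose a weight $\alpha_k\ge1$, orthonormal vectors $v_k,v_k'\in B_k$, and decoys $e_k,f_k\in B_k$ orthogonal to $v_k,v_k'$. Write

$$T_k(a,b)=\alpha_k(a_k-a_{k+1})v_k+\alpha_k^{-1}(a_k+a_{k+1})v_k'+b_ke_k .$$

At the end we choose $w$ orthogonal to all the $B_k$, with $\|w\|^2\ge2$, and set

$$X=\Big\{\sum_{k=1}^NT_k(a,b)+a_{N+1}w:\ a_1=1\Big\},\qquad Y=\operatorname{span}\{v_k,f_k:k\le N\}.$$

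*Step 1: an inequality valid for every completion.* Let $\Pi$ be the orthogonal projection onto $Y$, and for $s\ge0$ let

$$Q_s(x)=\|x-\Pi x\|^2+s^2\|\Pi x\|^2 .$$

This nonnegative form splits over the lines spanned by $v_k$, $v_k'$ and $w$, and the planes $B_k\cap\{v_k,v_k'\}^\perp$. By the AM–GM inequality,

$$s^2\alpha_k^2(a_k-a_{k+1})^2+\alpha_k^{-2}(a_k+a_{k+1})^2\ge2s(a_k^2-a_{k+1}^2),\tag{8}$$

with equality exactly when $s\alpha_k^2(a_k-a_{k+1})=a_k+a_{k+1}$.

Let $E_t=(B_1+\dots+B_{t-1})^\perp$. For $(x,y)\in X\times Y$, let $\xi,\zeta$ be the $E_t$-components of $x,y$. Summing (8) over $k\ge t$ gives, for $s\in[0,1]$,

$$\|\xi\|^2-(1-s^2)\|\Pi\xi\|^2=Q_s(\xi)\ge2sa_t^2+(\|w\|^2-2s)a_{N+1}^2\ge2sa_t^2 .$$

Since $\zeta\in Y$, we have $|\langle\xi,\zeta\rangle|\le\|\Pi\xi\|\,\|\zeta\|$. Hence $(a_t,\xi,\zeta)$ satisfies (6).

*Step 2: answering query $t$.* Let $U_t$ be the set of pairs

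$$\Big(\sum_{k<t}T_k(a,b)+\xi,\ \ y'+\zeta\Big),$$

where $a_1=1$, $y'\in\operatorname{span}\{v_k,f_k:k<t\}$, $\xi,\zeta\in E_t$, and $(a_t,\xi,\zeta)$ satisfies (6).

This set depends only on earlier choices. It is closed, because $a_t$, $\xi$ and $\zeta$ are affine functions of the pair. By Step 1 it contains $X\times Y$, whatever the later choices.

If the query is identically $+\infty$ on $U_t$, report this, take $\alpha_t=1$ and $e_t=f_t=0$, and choose $B_t,v_t,v_t'$ arbitrarily.

Otherwise return its lexicographically smallest minimizer on $U_t$. Apply Lemma 9 to the data $(a_t,\xi,\zeta)$ of this minimizer to obtain $\alpha_t,v_t,v_t',e_t,f_t$, and let $B_t\subseteq E_t$ contain these four vectors.

Taking $b_t=1$ and $a_k=b_k=0$ for $k>t$ shows that the answer lies in $X\times Y$. It is therefore correct for every completion. Note that every answer has $a_{N+1}=0$.

*Step 3: proof of Part 1.* Take $\|w\|^2=2\sqrt\kappa$. Maximizing (3) over $Y$ gives $y^*=\frac\omega\mu\Pi x^*$. Hence $x^*$ minimizes $Q_{\sqrt\kappa}$ over $X$, and $\|z^*\|^2=Q_{\sqrt\kappa}(x^*)$.

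Summing (8) with $s=\sqrt\kappa$ shows that $Q_{\sqrt\kappa}\ge2\sqrt\kappa$ on $X$. Equality holds when the decoy components vanish and

$$\frac{a_{k+1}}{a_k}=\frac{\sqrt\kappa\,\alpha_k^2-1}{\sqrt\kappa\,\alpha_k^2+1}\qquad\text{for all }k .$$

Each ratio is at least $\rho^2$, because $\alpha_k\ge1$. Thus $\|z^*\|^2=2\sqrt\kappa$, and the component $a_{N+1}w$ of $x^*$ has norm at least $\rho^{2N}\|z^*\|$.

The answers do not depend on the sign of $w$. Choosing it so that $\langle\hat x,w\rangle\le0$ gives $\|\hat z-z^*\|\ge\rho^{2N}\|z^*\|$.

*Step 4: proof of Part 2.* Rescale $x$ so that the first player's ball has radius $r=\sqrt{4N+2}$. Run Step 2 after adding to each query the indicator of $\{\|x\|\le r,\ \|y\|\le1\}$, and take $\|w\|^2=2$. Define

$$X^{(0)}=\{x\in X:\|x\|\le r\},\qquad X^{(1)}=\{x\in X^{(0)}:a_{N+1}=0\},\qquad Y^{(0)}=\{y\in Y:\|y\|\le1\}.$$

Every returned point lies in $X^{(1)}\times Y^{(0)}$. So all answers are correct for both $X^{(0)}\times Y^{(0)}$ and $X^{(1)}\times Y^{(0)}$.

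The set $X^{(1)}$ is nonempty. It contains the first component of any returned point, and if no point was returned it contains $v_1+v_1'$. The value of game $j\in\{0,1\}$ is $\min_{x\in X^{(j)}}\|\Pi x\|$.

The point with $a_1=\dots=a_{N+1}=1$ and $b=0$ is orthogonal to $Y$. Its squared norm is $4\sum_k\alpha_k^{-2}+2\le r^2$, so game 0 has value 0.

For $x\in X^{(1)}$ we have $a_1=1$ and $a_{N+1}=0$. The Cauchy–Schwarz inequality gives

$$\|\Pi x\|^2\ge\sum_{k=1}^N(a_k-a_{k+1})^2\ge\frac1N .$$

After scaling back to the unit ball, the two values differ by at least

$$\frac1{\sqrt{N(4N+2)}}>\frac1{2N+1}.$$

The algorithm gives the same estimate for both games, so it errs by more than $\frac1{4N+2}$ on one of them. ■
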